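# Matching Control of Single-Phase Converters at No Load: An Exact Damping Threshold for Low-Loss Networks and Instability on Resistive Lines

Claude

*Autonomous unpublished manuscript*

*Matching control makes a DC/AC converter behave like a synchronous machine by tying its AC frequency to its DC voltage. Its stability theory was developed for balanced three-phase circuits. Jouini's thesis on this controller ends by proposing an adaptation to the single-phase setting.*

*We study local synchronization of identical single-phase converters connected in parallel without load. Every inductive network is stable for sufficiently small losses if and only if the ratio of DC damping to DC capacitance is at least $\frac2\pi\ln(1+\sqrt2)$ times the angular frequency. Resistive connections admit no such threshold: for every PID tuning of the DC source, two converters lose synchronism on some connection. Both instabilities also occur in the three-phase model of the thesis, with suitable filters and light loads, when one line conductor is open.*

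## 1 Introduction

A balanced three-phase converter draws constant power from its DC capacitor in steady state. A single-phase converter exchanges no power with its capacitor at the zero crossings of its voltage. Since matching control synchronizes converters through these capacitors, the coupling vanishes twice per cycle.

The thesis [1] proves that a matching-controlled three-phase converter is passive, and that it is globally stable on a resistive load under a damping condition. The argument follows Caliskan and Tabuada [3] and is developed further in [2]. Local stability conditions for networks are given in [4]. All these works use a rotating frame in which the dynamics are time-invariant. The single-phase question is left open in [1, Ch. 9], and I know of no earlier stability theorem for it. Floquet methods have been used to compute stability boundaries of other single-phase controllers [5].

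This paper establishes three limits on extending [1]. Let $C_{dc}$ and $G_{dc}$ be the DC capacitance and conductance, $K_p,K_i,K_d\ge0$ the gains of the DC source, and $\omega$ the nominal frequency.

1. **Low-loss networks.** Identical unloaded converters synchronize locally on every inductive parallel network with sufficiently small losses exactly when
$$
\frac{G_{dc}+K_p}{\omega\,(C_{dc}+K_d)}\ \ge\ c_*:=\frac2\pi\ln(1+\sqrt2)\approx0.561 .
$$
The threshold does not depend on the number of converters or on $K_i$.

2. **Resistive lines.** Without integral action, two unloaded converters are unstable on every purely resistive connection. With arbitrary PID gains, the growth factor per half-cycle is at least $2-o(1)$ as the resistance tends to zero.

3. **An open conductor.** For every PID tuning there are filters, loads and a line such that two three-phase converters each satisfy the stability condition of [1], yet are unstable when joined by two of the three conductors.

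Throughout, the filter impedance counts as part of the network. The results therefore describe what can be guaranteed by a condition on the DC side alone.

The first result rests on a sharp theorem for the damped Mathieu equation, for which asymptotic estimates of the onset of instability are given in [6, 7]. The growth rate $\frac1\pi\ln(1+\sqrt2)$ is known from cosmology. Kofman, Linde and Starobinsky [9] obtained it as the maximal rate in a large-amplitude approximation; see also [8]. The constant, and in substance the instability half of Theorem 3.3, are thus theirs. The new part is the converse: this damping suffices at *every* amplitude. Its proof uses Green's identity along a complex path, a classical device [10].

Section 2 derives the model, and Section 3 treats the Mathieu equation. Sections 4 and 5 cover inductive and resistive networks. Section 6 returns to the three-phase model, and Section 7 lists what remains open.

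## 2 Modeling of single-phase converter networks

In this section we keep one component of the averaged model of [1] and linearize it around synchronous operation. We write $j=\sqrt{-1}$ and denote the mean of a periodic function by $\langle\cdot\rangle$.

### 2.1 The closed-loop model

**Assumption 2.1 (Unloaded parallel network).** There are $N\ge2$ identical converters. Each is placed between a node of a connected network of series RL branches and a common return conductor. The branches include the filter inductors. There are no loads or shunt capacitors.

With loop currents $i\in\mathbb R^\ell$, the model is
$$
\begin{aligned}
\dot\theta_n&=\eta v_{dc,n},\qquad m_n=-\mu\sin\theta_n,\qquad v_{x,n}=\tfrac12m_nv_{dc,n},\\
C_{dc}\dot v_{dc,n}&=-G_{dc}v_{dc,n}+i_{dc,n}-\tfrac12m_n(Bi)_n,\\
\mathbf L\,\tfrac{d}{dt}i&=-\mathbf Ri+B^\top v_x .
\end{aligned}\tag{1}
$$
Here $C_{dc},G_{dc},\eta,\mu>0$, the matrices $\mathbf L,\mathbf R$ are symmetric positive definite, and $\ker B^\top=\operatorname{span}\{\mathbf 1\}$. We also consider the limiting cases $\mathbf R=0$ and $\mathbf L=0$.

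Let $\tilde v_n=v_{dc,n}-v_{ref}$ and $\omega=\eta v_{ref}>0$. The DC sources follow the PID law of [1, §7.2] and [2]:
$$
i_{dc,n}=i_0-K_p\tilde v_n-K_i\xi_n-K_d\dot{\tilde v}_n,\qquad \xi_n=(\theta_n-\omega t)/\eta,\tag{2}
$$
with $i_0=G_{dc}v_{ref}$. Note that $\dot\xi_n=\tilde v_n$, so the formula for $\xi_n$ fixes the integration constants consistently. Zero gains give the constant current source of [1].

### 2.2 Normalization and linearization

Put $\bar C=C_{dc}+K_d$ and $Z_0=\mu^2/(4\omega\bar C)$, and define
$$
c=\frac{G_{dc}+K_p}{\omega\bar C},\quad a=\frac{K_i}{\omega^2\bar C},\quad \mathcal X=\frac{\omega\mathbf L}{Z_0},\quad \mathcal R=\frac{\mathbf R}{Z_0},\quad w=-\frac{\mu\, i}{2\omega\bar Cv_{ref}} .
$$
Measure time in units of $1/\omega$ and set $\delta_n=\theta_n-t$. Then (1) and (2) become
$$
\ddot\delta_n+c\dot\delta_n+a\delta_n=-\sin\theta_n\,(Bw)_n,\qquad
\mathcal X\dot w+\mathcal Rw=-\tfrac{d}{dt}B^\top\cos\theta .
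$$
The *synchronous solution* is $\delta=0$, $w=0$. Its variational equation is
$$
\ddot\delta+c\dot\delta+a\delta=-\sin t\;Bw,\qquad
\mathcal X\dot w+\mathcal Rw=\tfrac{d}{dt}\big(\sin t\;B^\top\delta\big).\tag{3}
$$

**Definition 2.2 (Stability).** The synchronous solution is *stable* if all Floquet multipliers of its variational equation lie in the open unit disc. When $a=0$, we exempt one simple multiplier $1$, which belongs to a common shift of all angles. The solution is *unstable* if some multiplier has modulus greater than $1$.

By the standard linearization theorems, stability gives local exponential stability of the nonlinear system, orbitally when $a=0$. Instability gives instability in the sense of Lyapunov.

## 3 Stability analysis of the damped Mathieu equation

The modes of an inductive network will turn out to obey
$$
\ddot x+c\dot x+(a+k\sin^2t)\,x=0,\qquad c>0,\quad a\ge0,\quad k>0.\tag{4}
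$$
Set $\gamma=c/2$ and $E=a-\gamma^2$. The substitution $x=e^{-\gamma t}u$ gives
$$
\ddot u+(k\sin^2t+E)\,u=0.\tag{5}
$$
Let $\Delta$ be half the trace of the monodromy matrix of (5) over $[0,\pi]$. Then (4) is exponentially stable if $|\Delta|<\cosh\pi\gamma$, and has an exponentially growing solution if $|\Delta|>\cosh\pi\gamma$.

For $\gamma_*=c_*/2$ we have
$$
\sinh\pi\gamma_*=1,\qquad\cosh\pi\gamma_*=\sqrt2,\qquad0.07<\gamma_*^2<0.08 .
$$

### 3.1 Weak coupling

**Lemma 3.1 (Small $k$).** Equation (4) is exponentially stable if $k+E\le1$ or if $k\le4\gamma^4$.

*Proof.* Otherwise (5) has a real solution $u\not\equiv0$ with $u(t+\pi)=\sigma u(t)$ and $|\sigma|\ge e^{\pi\gamma}$.

Suppose $k+E\le1$. If $u(t_0)=0$, then also $u(t_0+\pi)=0$, and Wirtinger's inequality on $[t_0,t_0+\pi]$ gives the contradiction
$$
\int u^2\le\int\dot u^2=\int(k\sin^2t+E)u^2<\int u^2 .
$$
Hence $u$ has no zero, and $r=\dot u/u$ is periodic with $\langle r\rangle\ge\gamma$. But averaging $\dot r+r^2=-k\sin^2t-E$ gives $\langle r^2\rangle=\gamma^2-a-k/2<\gamma^2$, which is impossible.

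Suppose $k\le4\gamma^4$. Let $h=(a+k\sin^2t+\gamma^2)^{1/2}$ and $V=hu^2+\dot u^2/h$. By Cauchy–Schwarz,
$$
\dot V=\frac{\dot h}{h}\Big(hu^2-\frac{\dot u^2}{h}\Big)+\frac{2\gamma^2}{h}\,2u\dot u\ \le\ \frac{(\dot h^2+4\gamma^4)^{1/2}}{h}\,V .
$$
For $0<t<\pi$,
$$
\dot h^2=\frac{k^2\sin^2t\cos^2t}{h^2}<4\gamma^2k\sin^2t\le4\gamma^2(h^2-\gamma^2).
$$
Thus $\dot V<2\gamma V$ there, and $\sigma^2=V(\pi)/V(0)<e^{2\pi\gamma}$, a contradiction. ∎

### 3.2 A formula for the discriminant

For $\tau\ge0$, write $z=\tau^2/4$ and
$$
U(\tau)=\frac{3z}{16(1-jz)^2}-\frac{j\,(E+\frac18)}{1-jz}.
$$

**Lemma 3.2 (Discriminant).** The equation
$$
f''=(k\tau^2+U)f\tag{6}
$$
has a solution on $[0,\infty)$ with $\int_0^\infty|f|^2=1$ that decays exponentially together with its derivative. Put
$$
W=\int_0^\infty\big(|f'|^2+(k\tau^2+U)|f|^2\big)\,d\tau,\qquad\varphi=\frac\pi4+\arg W .
$$
If $W\neq0$ and $|\varphi|<\pi/2$, then
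$$
\Delta=\frac{\cos(\Theta-\varphi)}{\cos\varphi}.\tag{7}
$$
Here $\Theta$ is the increase over $[0,\pi]$ of the strictly increasing argument of a complex solution $u$ of (5). Both $\Theta$ and $\varphi$ are continuous in $k$ where these hypotheses hold.

*Proof.* **A symmetric solution.** The map $\chi=\cos t$ sends the half-strip $\{0<\operatorname{Re}t<\pi,\ \operatorname{Im}t>0\}$ conformally onto the lower half-plane. For $F(\chi)=(\sin t)^{1/2}u(t)$, equation (5) reads
$$
F''+\Big(k+\frac{E}{1-\chi^2}+\frac{2+\chi^2}{4(1-\chi^2)^2}\Big)F=0 .
$$
The coefficient is $k+O(\chi^{-2})$ at infinity. Hence exactly one solution satisfies $F=e^{-j\sqrt k\chi}(1+O(1/\chi))$ as $\chi\to\infty$ in the lower half-plane [11, Ch. 7, §2]. It is given by a convergent Volterra series and depends continuously on $k$.

By uniqueness, $\overline{F(-\bar\chi)}=F(\chi)$. The corresponding solution $u$ of (5) is entire, so
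$$
u(\pi-t)=\overline{u(t)}\qquad\text{for real }t.\tag{8}
$$

**Restriction to a ray.** In the variable $\zeta=2\sin(t/2)$, the function $f=(\cos\frac t2)^{1/2}u$ satisfies
$$
f_{\zeta\zeta}+\Big(k\zeta^2+\frac{E+\frac18}{1-\zeta^2/4}+\frac{3\zeta^2}{64(1-\zeta^2/4)^2}\Big)f=0 .
$$
On the ray $\zeta=e^{j\pi/4}\tau$ this is (6). There $\chi=1-j\tau^2/2$, so $f$ and $f'$ decay like $e^{-\sqrt k\tau^2/2}$ up to powers of $\tau$. We normalize $f$ and $u$ by a common positive factor.

We have $f(0)=u(0)$ and $f'(0)=e^{j\pi/4}\dot u(0)$. Integration by parts gives $W=-f'(0)\overline{f(0)}$, that is,
$$
\dot u(0)\overline{u(0)}=j|W|e^{j\varphi}.\tag{9}
$$

**The trace.** By (9), the constant Wronskian $\operatorname{Im}(\dot u\bar u)$ equals $|W|\cos\varphi>0$. So $u$ has no real zero and its argument increases strictly. By (8), $\overline{u(0)}/u(0)=e^{j\Theta}$.

Also by (8), the real monodromy matrix $\mathcal M$ maps $\mathbf u=(u(0),\dot u(0))^\top$ to $(\overline{u(0)},-\overline{\dot u(0)})^\top$. The identity
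$$
\operatorname{tr}\mathcal M\,\det(\mathbf u,\bar{\mathbf u})=\det(\mathcal M\mathbf u,\bar{\mathbf u})+\det(\mathbf u,\mathcal M\bar{\mathbf u})
$$
then gives
$$
\Delta=\frac{\operatorname{Im}\big(\dot u(0)u(0)\big)}{\operatorname{Im}\big(\dot u(0)\overline{u(0)}\big)} .
$$
Since $\dot u(0)u(0)=j|W|e^{j(\varphi-\Theta)}$, this is (7). ∎

Formula (7) bounds all resonance tongues at once, because $|\Delta|\le1/\cos\varphi$ and the integral defining $\varphi$ does not oscillate.

### 3.3 The sharp threshold

**Theorem 3.3 (Amplitude-independent stability).** Fix $a\ge0$ and $c>0$.

1. If $c\ge c_*$, then (4) is exponentially stable for every $k>0$.
2. If $c<c_*$, then (4) has an exponentially growing solution for some arbitrarily large values of $k$.

*Proof.* Write $\mathsf M[\phi]=\int_0^\infty\phi|f|^2d\tau$. Direct calculation gives
$$
\operatorname{Im}U=\frac{3z^2}{8(1+z^2)^2}-\frac{E+\frac18}{1+z^2},\tag{10}
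$$
$$
\operatorname{Re}U=\frac{3z(1-z^2)}{16(1+z^2)^2}+\frac{(E+\frac18)z}{1+z^2}\ \ge\ \Big(E-\frac1{16}\Big)\frac{z}{1+z^2}.\tag{11}
$$
Moreover,
$$
1=-2\int\tau\operatorname{Re}(f'\bar f)\le k^{-1/2}\int\big(|f'|^2+k\tau^2|f|^2\big).
$$
Therefore
$$
\operatorname{Re}W\ge\sqrt k+\mathsf M[\operatorname{Re}U],\qquad\operatorname{Im}W=\mathsf M[\operatorname{Im}U].\tag{12}
$$

**Part 1.** Let $\gamma\ge\gamma_*$ and
$$
T(\gamma)=\frac{\sinh\pi\gamma-1}{\sinh\pi\gamma+1}\in[0,1).
$$
It suffices to prove
$$
\operatorname{Re}W>0,\qquad\operatorname{Im}W<T(\gamma)\operatorname{Re}W.\tag{13}
$$
Indeed, (13) gives
$$
-\frac\pi4<\varphi<\frac\pi4+\arctan T(\gamma)=\arctan(\sinh\pi\gamma).
$$
Hence $|\tan\varphi|<\sinh\pi\gamma$, and (7) yields $|\Delta|<\cosh\pi\gamma$.

If $E\ge\frac14$, then $\operatorname{Re}U\ge0$ and $\operatorname{Im}U<0$ everywhere, so (13) holds.

Now let $E<\frac14$, and put $E_-=\max(0,-E)\le\gamma^2$. By Lemma 3.1 we may assume $k>1-E$ and $k>4\gamma^4$. In particular, $k>\frac34+E_-$.

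Multiply (6) by $\tau^2\bar f$, integrate, and take real parts. With (11), this gives
$$
1=\int\tau^2|f'|^2+\mathsf M\big[16kz^2+4z\operatorname{Re}U\big]\ \ge\ \big(16k-4E_--\tfrac14\big)\mathsf M[z^2]\ \ge\ 11\,\mathsf M[z^2].
$$
Consequently $\mathsf M[z]<\frac13$, and $A:=\mathsf M[(1+z^2)^{-1}]$ lies in $[\frac{10}{11},1]$.

We have $E+\frac18\ge\frac18-\gamma^2>0.045-(\gamma^2-\gamma_*^2)$. From (10)–(12) we obtain
$$
\operatorname{Im}W\le\frac3{88}-0.045A+(\gamma^2-\gamma_*^2)A<\gamma^2-\gamma_*^2,\tag{14}
$$
$$
\operatorname{Re}W\ge\sqrt k-\frac{E_-}3-\frac1{48}.\tag{15}
$$

The function $T$ is increasing, with $T(\gamma_*)=0$ and $T(0.7)>\frac35$ because $\sinh(0.7\pi)>4$. It is also concave, since with $S=\sinh\pi\gamma$,
$$
T''=-\frac{2\pi^2(S^2-S+2)}{(1+S)^3}<0 .
$$

*Case $\gamma\ge0.7$.* Using $\sqrt k>2\gamma^2$ in (15) gives
$$
\operatorname{Re}W\ge\tfrac53\gamma^2-\tfrac1{48}\ge\tfrac53(\gamma^2-\gamma_*^2)>0 .
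$$
Together with (14) and $T(\gamma)>\frac35$, this proves (13).

*Case $\gamma_*\le\gamma\le0.7$.* Here $E_-\le0.49$, so
$$
\sqrt k>\sqrt{\tfrac34+E_-}\ge\sqrt{\tfrac34}+\tfrac13E_- ,
$$
and (15) gives $\operatorname{Re}W>0.8$. The function $0.8\,T(\gamma)-(\gamma^2-\gamma_*^2)$ is concave, vanishes at $\gamma_*$, and exceeds $0.48-0.42$ at $0.7$. It is therefore nonnegative on the interval, and (14) proves (13).

**Part 2.** Fix $E$ and let $k\to\infty$. The function $U$ is bounded and independent of $k$, so (12) gives $\varphi\to\pi/4$.

By Sturm comparison, the number of zeros of $\operatorname{Re}u$ in $[0,\pi]$ tends to infinity. Hence $\Theta\to\infty$. By continuity, $\Theta-\varphi\in\pi\mathbb Z$ along a sequence $k\to\infty$. Along this sequence, (7) gives $|\Delta|\to\sqrt2$, which exceeds $\cosh\pi\gamma$ when $\gamma<\gamma_*$. ∎

## 4 Plug and play properties on inductive networks

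We now pass from one mode to a network. Write $\mathcal R=\varepsilon\mathcal R_0$ with $\mathcal R_0$ positive definite. At $\varepsilon=0$ the loop fluxes $\mathcal Xw+B^\top\cos\theta$ are conserved. For small $\varepsilon>0$ they become slow modes, whose stability needs a separate argument.

**Theorem 4.1 (Exact damping threshold).** Let Assumption 2.1 hold and fix $a\ge0$.

1. If $c\ge c_*$, then for every network $(B,\mathcal X,\mathcal R_0)$ there is $\varepsilon_0>0$ such that the synchronous solution is stable for $0<\varepsilon<\varepsilon_0$. For $\varepsilon=0$ it is stable within the invariant set of zero loop fluxes.
2. If $c<c_*$, there is a two-converter network whose synchronous solution is unstable for all sufficiently small $\varepsilon\ge0$.

*Proof.* **Modal form.** After the substitution $w\mapsto\mathcal X^{-1/2}w$, we may assume $\mathcal X=I$. Orthogonal changes of $\delta$ and $w$ then make $B$ diagonal, with positive singular values $\sqrt{k_1},\dots,\sqrt{k_{N-1}}$. The matrix $\mathcal R_0$ remains symmetric positive definite.

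The last angle coordinate is proportional to the mean angle. It obeys $\ddot x+c\dot x+ax=0$, is consistent with Definition 2.2, and can be discarded. With $\lambda=w-\sin t\,B^\top\delta$, system (3) becomes
$$
\ddot\delta_n+c\dot\delta_n+(a+k_n\sin^2t)\delta_n=-\sqrt{k_n}\,\lambda_n\sin t\quad(n<N),\qquad\dot\lambda=-\varepsilon\mathcal R_0w .
$$
The lossless assertion in part 1 is now Theorem 3.3.

For two converters and one loop of normalized reactance $\mathcal X$, the value $k_1=2/\mathcal X$ can be any positive number. Part 2 follows from Theorem 3.3 and continuity of the multipliers in $\varepsilon$.

**Slow modes.** Let $c\ge c_*$. By Theorem 3.3, for each $k>0$ the problem
$$
\ddot p+c\dot p+ap=-kq\sin t,\qquad q=1+p\sin t\tag{16}
$$
has a unique $2\pi$-periodic solution $(p_k,q_k)$. Put $b(k)=\langle q_k\rangle$.

At $\varepsilon=0$, all multipliers lie in the open unit disc except a semisimple multiplier $1$ of multiplicity $\ell$. Its periodic solutions have constant $\lambda$ and
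$$
\delta_n=\frac{\lambda_np_{k_n}}{\sqrt{k_n}},\quad w_n=\lambda_nq_{k_n}\quad(n<N),\qquad w_n=\lambda_n\quad(n\ge N).
$$
Its left eigenvectors are the components of $\lambda$. First-order perturbation theory for a semisimple eigenvalue [12, Ch. II, §2.3] shows that it splits into multipliers $1-2\pi\varepsilon\nu+o(\varepsilon)$, where $\nu$ runs through the eigenvalues of
$$
\mathcal R_0\operatorname{diag}\big(b(k_1),\dots,b(k_{N-1}),1,\dots,1\big).
$$
A product of two positive definite matrices has positive eigenvalues. It therefore remains to show that $b(k)>0$.

**Positivity of $b$.** By uniqueness, $p(t+\pi)=-p(t)$. Thus $p$ has only odd harmonics and $q$ only even ones. In this symmetry class, (16) is also uniquely solvable at $k=0$, because $c>0$. So $b$ is continuous on $[0,\infty)$, with $b(0)=1$.

Suppose $b(k)=0$. Let $p_+$ and $q_+$ be the parts of $p$ and $q$ with strictly positive frequencies. Since $q$ has no harmonics of order $-1$, $0$ or $1$, projecting (16) gives
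$$
\ddot p_++c\dot p_++ap_+=-kq_+\sin t,\qquad p_+\sin t=q_++\text{const}.
$$
Multiply the first equation by $\bar p_+$ and average. In terms of the Fourier coefficients $\hat p_n$,
$$
\sum_{n>0}(a-n^2+jcn)|\hat p_n|^2=-k\langle|q_+|^2\rangle .
$$
The imaginary part forces $p=0$. Then $q=1$, contradicting $b(k)=0$. ∎

**Remark 1 (Limit on synthetic inertia).** In the balanced lossless case, $\sin^2t$ in (4) is replaced by $\sin^2t+\cos^2t=1$, and every $c>0$ is sufficient. In the single-phase case, a guarantee for all inductances caps the synthetic inertia $K_d$ recommended in [1]:
$$
C_{dc}+K_d\le\frac{G_{dc}+K_p}{c_*\,\omega}.
$$
The DC circuit of [1] has $c\approx0.32$ without PID control and $c\approx0.64$ with the gains used there. A large filter inductance $L$ is an alternative safeguard. It enforces $k_n\le Z_0/(\omega L)$, so Lemma 3.1 applies once this bound is at most $1-E$. This is the case for the numerical filter in [1].

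**Remark 2 (The parallel connection is essential).** Join three converters with $a=0$ in a lossless delta loop, so that $B=(1,1,1)^\top$. Then $\theta_n=t+2\pi n/3$, $w=0$ is a solution. At zero loop flux its linearization is
$$
\ddot\delta+c\dot\delta+\mathcal X^{-1}\mathbf s\,\mathbf s^\top\delta=0,\qquad \mathbf s_n=\sin(t+2\pi n/3).
$$
Substituting $\delta=e^{\nu t}(y_1\mathbf s+y_2\dot{\mathbf s})$ and putting $k=3/(2\mathcal X)$ gives
$$
(\nu^2+c\nu-1)(\nu^2+c\nu-1+k)+(2\nu+c)^2=0 .
$$
The left side is negative at $\nu=0$ if $k>1+c^2$, so there is then a positive root. No damping suffices for all delta loops. The mechanism is the classical instability of a rotating shaft with unequal stiffnesses.

## 5 Loss of synchronization on resistive lines

This section shows that the restriction to small losses in Theorem 4.1 cannot be removed by any choice of gains.

### 5.1 The purely resistive connection

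Take two converters with $\mathcal X=0$, and put $\kappa=2/\mathcal R$. By (3), the difference $x=\delta_1-\delta_2$ obeys
$$
\ddot x+c\dot x+ax=-\kappa\sin t\,\tfrac d{dt}(x\sin t).\tag{17}
$$
Let $\Lambda(\kappa)$ be the spectral radius of its monodromy matrix over the half-cycle $[0,\pi]$.

**Theorem 5.1 (No PID tuning suffices).** Let $c>0$.

1. If $a=0$, then $\Lambda(\kappa)>1$ for every $\kappa>0$.
2. For every $a\ge0$, we have $\liminf_{\kappa\to\infty}\Lambda(\kappa)\ge2$.

*Proof.* With $P=\frac12(c+\kappa\sin^2t)$, equation (17) is $\ddot x+2P\dot x+(a+\dot P)x=0$. Hence $x=\exp\int_0^t(r-P)$ is a solution whenever
$$
\dot r=P^2-a-r^2 .\tag{18}
$$

**Part 1.** For $a=0$, the period map of (18) sends $[\min P,\max P]$ into itself. There is therefore a positive $\pi$-periodic solution, which we denote by $r$ for the rest of the proof. It satisfies
$$
\frac{(r-P)^2}{2r}=r-P+\frac{\dot r}{2r}.\tag{19}
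$$
The corresponding multiplier is $e^{J(\kappa)}$, where
$$
J(\kappa)=\int_{-\pi/2}^{\pi/2}(r-P)\,dt=\int_{-\pi/2}^{\pi/2}\frac{(r-P)^2}{2r}\,dt .
$$
This is positive, since $r\equiv P$ would force $P$ to be constant.

**Part 2, the limit at a zero crossing.** Put $\tau=\kappa^{1/3}t$, $r=\kappa^{1/3}\rho_\kappa(\tau)$ and $P=\kappa^{1/3}P_\kappa(\tau)$. Then $\rho_\kappa'=P_\kappa^2-\rho_\kappa^2$, and $P_\kappa\to\tau^2/2$ locally uniformly.

If $P_\kappa\le M$ on $[\tau_0,\tau_0+1]$, comparison with the supersolution $M+1/(\tau-\tau_0)$ gives $0<\rho_\kappa(\tau_0+1)\le M+1$. By Arzelà–Ascoli, every sequence $\kappa\to\infty$ has a subsequence along which $\rho_\kappa$ converges locally uniformly to a solution $\rho\ge0$ of $\rho'=\tau^4/4-\rho^2$ on $\mathbb R$.

Write $\rho=y'/y$. Then $y$ is a positive nondecreasing solution of $y''=\tau^4y/4$. It is bounded at $-\infty$, which determines it up to a factor:
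$$
y(\tau)=\sqrt{|\tau|}\,\Big(I_{-1/6}\big(|\tau|^3/6\big)+\operatorname{sgn}(\tau)\,I_{1/6}\big(|\tau|^3/6\big)\Big).
$$
Thus the whole family converges. Also $\rho>0$, because $y'$ is nonnegative and strictly increasing.

The modified Bessel functions satisfy [11, Ch. 7]
$$
I_{\pm1/6}(s)\sim\frac{e^s}{\sqrt{2\pi s}},\qquad I_{-1/6}(s)-I_{1/6}(s)=\frac{K_{1/6}(s)}\pi\sim\frac{e^{-s}}{\sqrt{2\pi s}}\qquad(s\to\infty),
$$
and these expansions may be differentiated. As $\tau\to+\infty$, it follows that
$$
\frac{y(\tau)}{y(-\tau)}\sim2e^{\tau^3/3},\qquad\rho(\pm\tau)\sim\frac{\tau^2}2 .
$$
Integrating the analogue of (19) for $\rho$ gives
$$
\int_{\mathbb R}\frac{(\rho-\tau^2/2)^2}{2\rho}\,d\tau=\lim_{\tau\to\infty}\Big(\ln\frac{y(\tau)}{y(-\tau)}-\frac{\tau^3}3+\frac12\ln\frac{\rho(\tau)}{\rho(-\tau)}\Big)=\ln2 .
$$
The integral defining $J$ is invariant under the rescaling, so Fatou's lemma yields $\liminf J(\kappa)\ge\ln2$.

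**Part 2, the integral gain.** We claim that $r_0=\min r$ tends to infinity. At a minimum point $t_0\in[-\frac\pi2,\frac\pi2]$ we have $r_0=P(t_0)$. If $r_0$ stayed bounded along a sequence, then $t_0=O(\kappa^{-1/2})$ and $\kappa^{1/3}t_0\to0$. This would give $r_0\sim\kappa^{1/3}\rho(0)\to\infty$, a contradiction.

Once $r_0^2\ge a$, the function $\underline r=r-a/r_0$ satisfies
$$
\dot{\underline r}+\underline r^2=P^2-\frac{2ar}{r_0}+\frac{a^2}{r_0^2}\le P^2-a .
$$
It is thus a subsolution of (18). The solution of (18) starting at $\underline r(0)$ stays above $\underline r$ and exists for all $t\ge0$. Hence $\ln\Lambda(\kappa)\ge J(\kappa)-\pi a/r_0$, which completes the proof. ∎

In the balanced three-phase case, (17) is replaced by $\ddot x+(c+\kappa)\dot x+ax=0$, which has no growing solution.

### 5.2 Persistence of the instability

Adding a small inductor or capacitor raises the order of the system. The next lemma covers such perturbations. With $\mathbf n(t)=(\sin t,-\cos t)^\top$, consider
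$$
\ddot x+c\dot x+(a+a_\varepsilon)x=-\mathbf n^\top\,Y_\varepsilon\big(\tfrac d{dt}\big)\,\tfrac d{dt}(\mathbf nx),\qquad\varepsilon\ge0,\tag{20}
$$
where $Y_\varepsilon(s)$ is a real rational $2\times2$ matrix. A *growing mode* is a nonzero solution $e^{st}p(t)$ with $\operatorname{Re}s>0$ and $p$ of period $2\pi$.

**Lemma 5.2 (Persistence).** Suppose the $Y_\varepsilon$ are uniformly bounded on $\operatorname{Re}s>0$ and converge there pointwise to $Y_0$, and that $a_\varepsilon\to a_0=0$. If (20) has a growing mode at $\varepsilon=0$, it has one for all small $\varepsilon$.

*Proof.* Insert $x=e^{st}\sum_nx_ne^{jnt}$. Divide the $n$-th harmonic by $(s+jn)^2+c(s+jn)+a$, which has no zero in $\operatorname{Re}s>0$. This gives an equation $(I+H_\varepsilon(s))(x_n)=0$ on $\ell^2(\mathbb Z)$.

The matrix $H_\varepsilon(s)$ is banded. Its entries are holomorphic in $s$, and those in row $n$ are $O(1/(1+|n|))$, uniformly in small $\varepsilon$ and locally uniformly in $s$. Hence $H_\varepsilon(s)$ is Hilbert–Schmidt, and $H_\varepsilon(s)\to H_0(s)$ in that norm by dominated convergence. The same row bound shows that kernel vectors decay rapidly, so they define smooth solutions.

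The regularized determinant $\det_2(I+H)$ is a holomorphic function of the Hilbert–Schmidt operator $H$, is bounded on bounded sets, and vanishes exactly when $I+H$ has a kernel [13, Ch. 9]. By Vitali's theorem, $\det_2(I+H_\varepsilon(s))$ converges locally uniformly to $\det_2(I+H_0(s))$.

The limit has a zero by hypothesis. It is not identically zero, because its zeros are Floquet exponents of a finite-dimensional system. Hurwitz's theorem now gives a zero for every small $\varepsilon$. ∎

**Corollary 5.3 (RL lines).** For all $K_p,K_i,K_d\ge0$, there is a two-converter network with positive resistance and inductance whose synchronous solution is unstable.

*Proof.* By Theorem 5.1, choose $\mathcal R$ with $\Lambda(2/\mathcal R)>1$. Apply Lemma 5.2 with $a_\varepsilon=0$ and $Y_\varepsilon=\operatorname{diag}\big(2/(\mathcal R+\varepsilon s),\,0\big)$. ∎

## 6 Case study: three-phase converters with an open conductor

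Consider the two-converter tree topology of [1, §8.1], including LC filters and resistive loads $g$. If one line conductor is open, the line current is confined to a fixed axis of the $\alpha\beta$-plane. After rotating the frame, this axis is $\mathbf e_1=(1,0)^\top$. For $n=1,2$, the model is
$$
\begin{aligned}
\dot\theta_n&=\eta v_{dc,n},\qquad m_n=\mu(-\sin\theta_n,\cos\theta_n)^\top,\\
C_{dc}\dot v_{dc,n}&=-G_{dc}v_{dc,n}+i_{dc,n}-\tfrac12m_n^\top i_n,\\
L\tfrac d{dt}i_n&=-Ri_n+\tfrac12m_nv_{dc,n}-v_n,\\
C\dot v_n&=i_n-gv_n+(-1)^ni_{net}\mathbf e_1,\\
L_{net}\tfrac d{dt}i_{net}&=-R_{net}i_{net}+\mathbf e_1^\top(v_1-v_2).
\end{aligned}\tag{21}
$$
The sources follow (2), with $i_0$ chosen so that an isolated converter has a steady state $(v_{ref},i_s,v_s)$. In the synchronous solution, both converters are in this steady state and $i_{net}=0$.

By [1, §§6.1, 7.2] and [2, Corollary 4 and Theorem 6], the steady state of an isolated converter is globally asymptotically stable in its own rotating frame if
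$$
RC^2\eta^2\|v_s\|^2+gL^2\eta^2\|i_s\|^2<4R(G_{dc}+K_p)\,g .\tag{22}
$$

**Theorem 6.1 (Individually stable, jointly unstable).** Fix $C_{dc},G_{dc},\mu,\eta,v_{ref}>0$ and gains $K_p,K_i,K_d\ge0$. There are positive $R,L,C,g,R_{net},L_{net}$ for which (22) holds and the synchronous solution of (21) is unstable. If $c<c_*$, the ratios $R/(\omega L)$ and $R_{net}/(\omega L_{net})$ can be taken arbitrarily small.

*Proof.* Normalize as in Section 2.2, linearize, and subtract the equations of the two converters. The angle difference obeys (20) with $Y_\varepsilon=\operatorname{diag}(Y_1,Y_2)$, where
$$
Y_1=\frac{Z_0}{Z_f+(y_f+2/Z_{net})^{-1}},\qquad Y_2=\frac{Z_0}{Z_f+y_f^{-1}},
$$
$$
Z_f=R+\omega Ls,\qquad y_f=g+\omega Cs,\qquad Z_{net}=R_{net}+\omega L_{net}s .
$$
The extra stiffness is $a_\varepsilon=\dot{\mathbf n}^\top w_s$, where $w_s$ is the normalized steady-state current. It is constant because both vectors rotate at unit speed.

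On $\operatorname{Re}s>0$, both denominators have real part at least $R$, so $|Y_1|,|Y_2|\le Z_0/R$. The AC circuit by itself is asymptotically stable. Every growing mode of (20) therefore extends to a growing solution of the full variational equation.

For arbitrary gains, use Theorem 5.1 to fix $R,R_{net}>0$ such that $\kappa=2Z_0/(2R+R_{net})$ has $\Lambda(\kappa)>1$. Let $L$, $L_{net}$, $C$ and $g$ be proportional to $\varepsilon$. As $\varepsilon\to0$, we have $Y_1\to\kappa$, $Y_2\to0$ and $a_\varepsilon\to0$. The limit of (20) is (17), so Lemma 5.2 gives instability.

If $c<c_*$, instead use Theorem 4.1 to fix $L,L_{net}$ and arbitrarily small $R,R_{net}>0$ for which the single-phase loop with impedance $2Z_f+Z_{net}$ is unstable. Let only $C$ and $g$ be proportional to $\varepsilon$. Then $Y_1\to2Z_0/(2Z_f+Z_{net})$, $Y_2\to0$ and $a_\varepsilon\to0$, and Lemma 5.2 applies again.

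In both cases $v_s$ is bounded and $i_s=O(\varepsilon)$. The left side of (22) is thus $O(\varepsilon^2)$, while the right side is a positive multiple of $\varepsilon$. Hence (22) holds for small $\varepsilon$. ∎

The ratio of the two sides of (22) tends to zero in these examples. Replacing the constant $4$ by any smaller positive number would not exclude them.

## 7 Conclusion and outlook

For identical unloaded converters on low-loss parallel networks, single-phase matching control has an exact local synchronization criterion on the DC side, namely $c\ge\frac2\pi\ln(1+\sqrt2)$. No condition on the DC circuit and its PID gains guarantees synchronization on all RL networks. The same obstructions appear in the three-phase model of [1] when a conductor opens.

The sufficiency result is local, and its admissible loss level depends on the network. The exact threshold at a fixed positive ratio of resistance to reactance remains open, as do the cases of substantial load and unequal converters. The lower bounds concern the matching law $\dot\theta=\eta v_{dc}$ with constant modulation amplitude. They leave room for controllers that filter the measured DC voltage or compensate its variation in the modulation signal.
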